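# Comparison of two populations under unknown dependence: instance-optimal sample sizes for well-conditioned covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two $m\times m$ covariance matrices, each observed through an independent, rotation invariant multiplicative noise with unknown spectrum. This is the model of Mariétan and Morgenthaler for dependent observations, with a bound on the condition numbers in place of their spike assumption. We construct functions of the mixed traces that remove the effect of the noise, and we use them to attach an explicit index $\Delta_0$ to each alternative.

Given the condition bound and an effective sample size $n\le m$, one test is valid in finite samples for all common covariance matrices and all noises. It detects the alternative when $n\ge Cm/\Delta_0$. When $n\le cm/\Delta_0$, every valid test fails for some noise and some common rotation of the two matrices. For a natural class of alternatives, the resulting boundary for the squared Frobenius distance is $(m/n)^3$, whereas $m/n$ suffices for independent observations. Two samples with a common covariance matrix also determine its spectrum, and we find the minimax rate for $n\le cm$.

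## 1. Introduction

The comparison of two large covariance matrices is well understood for independent observations. With $n$ observations of $m$ variables and bounded eigenvalues, the test of Li and Chen (2012) detects a difference once $\|\Sigma_X-\Sigma_Y\|_F^2\gg m/n$. This rate is optimal even when one matrix is known (Cai and Ma, 2013). More recent procedures also use leading eigenvalues or eigenvectors (Lam, Dörnemann and Dette, 2025; Xu, Wen and Feng, 2026).

Dependence changes the problem, because correlation between observations imitates correlation between variables (Efron, 2009; Hoff, 2016). Mariétan and Morgenthaler (2020a,b,c) represent it by a rotation invariant factor with unknown spectrum. They separate this factor from the signal by assuming that both covariance matrices are finite rank perturbations of the identity. Bun, Bouchaud and Potters (2018) allow a general covariance matrix and propose a test based on eigenvector overlaps, but their formulas require the law of the noise.

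When both the covariance and the dependence are general, it is not clear that anything can be tested. Suppose that $\Sigma_X=\mathrm I$ and that $\Sigma_Y$ has uniformly random eigenvectors. Then $\Sigma_Y$ can be absorbed in the noise, however far it is from $\mathrm I$. No norm of $\Sigma_X-\Sigma_Y$ can therefore govern the problem.

This paper finds the quantity that does, for matrices with bounded condition number. Our main theorem gives, up to a constant factor, the effective sample size needed to distinguish any pair of such matrices from any other pair. The worst case is taken over the noise and over a common rotation. Applied to the hypothesis of equality, the theorem yields one test that is optimal in this sense against each alternative separately. To our knowledge, neither a test nor a lower bound of this generality was available.

Section 2 defines the statistic and states the main Theorem 2.1. Section 3 applies it to testing and to spectrum estimation. The proofs are in Appendix A.

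## 2. Test statistic

We allow any fixed number $q$ of populations, indexed by letters $a$. When $q=2$, the letters are $X$ and $Y$. We observe
$$\hat\Sigma_a=\Sigma_a^{1/2}W_a\Sigma_a^{1/2}.$$
Let $\tau$ denote the normalised trace and $\|\cdot\|$ the operator norm.

**Assumption 2.1.**

1. Each $\Sigma_a$ belongs to the class $\mathcal C_K$ of symmetric $m\times m$ matrices with $\tau(\Sigma_a)=1$ and eigenvalues in $[1/K,K]$.
2. The noise $W=(W_a)$ belongs to the class $\mathcal W_n$. This means that the $W_a$ are independent, nonzero and positive semidefinite, that their laws are invariant under orthogonal conjugation, and that $\operatorname{Tr}W_a\ge n\|W_a\|$ almost surely.

The scale of each sample is part of the noise. We call the integer $n\in[1,m]$ the *effective sample size*. For Gaussian data with temporal covariance $T$, the ratio $\operatorname{Tr}W_a/\|W_a\|$ is typically of order $\min(m,\operatorname{Tr}T/\|T\|)$.

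For a word $w=a_1\cdots a_\ell$, write $|w|=\ell$ and $\Sigma_w=\Sigma_{a_1}\cdots\Sigma_{a_\ell}$. A *series* is a real function on nonempty words. Our main example is $M_\Sigma(w)=\tau(\Sigma_w)$. The *pure part* $f^\circ$ of a series agrees with $f$ on the words $a^j$ and vanishes on all other words. The boxed convolution of Nica and Speicher (2006) is
$$(f\star g)(w)=\sum_{\pi\in NC(\ell)}\ \prod_{V\in\pi}f(w|_V)\prod_{V\in \mathrm{Kr}(\pi)}g(w|_V).$$
Here $NC(\ell)$ is the set of non-crossing partitions of $\{1,\dots,\ell\}$ and $\mathrm{Kr}(\pi)$ is the Kreweras complement.

**Definition 2.1.** Let $\Sigma=(\Sigma_a)$ be nonzero positive semidefinite matrices. Their **invariants** are the values of the unique series $\mathcal I_\Sigma$ such that
$$M_\Sigma=M_\Sigma^\circ\star\mathcal I_\Sigma .$$

This system is triangular in the length of the word. Its solution satisfies $\mathcal I_\Sigma(a)=1$ and $\mathcal I_\Sigma(a^j)=0$ for $j\ge2$. By induction on the length, it is unchanged by cyclic rotation of a word.

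Our statistic is the series of invariants of slightly randomised data. Draw independent standard Gaussian $m\times n$ matrices $Z_a,\tilde Z_a$ and set
$$S_a=\hat\Sigma_a^{1/2}Z_a\tilde Z_a^t\tilde Z_aZ_a^t\hat\Sigma_a^{1/2},\qquad \hat{\mathcal I}=\mathcal I_S. \tag{2.1}$$

**Definition 2.2.** Let $r(w)$ be the number of $j$ with $a_j\ne a_{j+1}$, where $a_{\ell+1}=a_1$. The **cost** of $w$ is $e(w)=|w|-r(w)/2$. The **separation** of two tuples is
$$\Delta(\Sigma,\Sigma')=1\vee\sup_w\Big(m\,\big|\mathcal I_\Sigma(w)-\mathcal I_{\Sigma'}(w)\big|\Big)^{1/e(w)}.$$

Note that $e(w)\ge\max(1,|w|/2)$.

### 2.1 Resolution of the statistic

The first part of the theorem gives the precision with which the invariants can be estimated. The second part shows that tuples whose invariants agree to this order of precision cannot be distinguished.

**Theorem 2.1.** *For $q\ge 1$, $K\ge1$ and $\alpha\in(0,1)$ there is a constant $L=L(q,K,\alpha)\ge1$ such that the following holds for all $1\le n\le m$.*

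1. *For every $\Sigma\in\mathcal C_K^q$ and every noise in $\mathcal W_n$, with probability at least $1-\alpha$,*
$$m\,\big|\hat{\mathcal I}(w)-\mathcal I_\Sigma(w)\big|\le (Lm/n)^{e(w)}\quad\text{for all words }w. \tag{2.2}$$

2. *Let $\Sigma,\Sigma'\in\mathcal C_K^q$ and $n\le m/(L\,\Delta(\Sigma,\Sigma'))$. Then there are noises $W,W'\in\mathcal W_n$ such that, with $O$ an independent Haar orthogonal matrix, the laws of*
$$\big(O\Sigma_a^{1/2}W_a\Sigma_a^{1/2}O^t\big)_a\quad\text{and}\quad\big(O\Sigma_a'^{1/2}W'_a\Sigma_a'^{1/2}O^t\big)_a$$
*are within total variation distance $\alpha$.*

Given $O$, the first law in part 2 is that of the model with covariance matrices $O\Sigma_aO^t$.

**Special case.** Let $q=2$, $A=\Sigma_X$, $B=\Sigma_Y$, $s_X=\tau(A^2)$ and $s_Y=\tau(B^2)$. The first invariants are as follows.

| word | invariant | cost |
|---|---|---|
| $XY$ | $I_0=\tau(AB)$ | 1 |
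| $XXY$ | $I_1=\tau(A^2B)-s_XI_0$ | 2 |
| $XYY$ | $I_2=\tau(AB^2)-s_YI_0$ | 2 |
| $XYXY$ | $I_3=\tau(ABAB)-(s_X+s_Y)I_0^2$ | 2 |
| $XXYY$ | $I_4=\tau(A^2B^2)-s_XI_2-s_YI_1-s_Xs_YI_0$ | 3 |

Up to rotation, the first four are the only words of cost less than 3 that contain both letters. Define
$$\mathcal Q=I_1-I_2,\qquad \mathcal R=I_3-I_4-I_0(I_1+I_2)+I_0^3 .$$
With $x=s_X-I_0$ and $y=s_Y-I_0$, substitution gives
$$\mathcal R=xI_2+yI_1+xyI_0-\frac1{2m}\|AB-BA\|_F^2. \tag{2.3}$$
Both $\mathcal Q$ and $\mathcal R$ vanish when $A=B$.

### 2.2 Discussion

**Weak dependence is enough for the lower bound.** Apart from a conditioning on an event of high probability, the noises in part 2 come from $2n$ Gaussian observations with a random temporal covariance. By enlarging $L$, this covariance can be made arbitrarily close to the identity in operator norm, with high probability.

**One sample versus two.** When $q=1$, all matrices have the same invariants. The gain from a second sample is a matrix analogue of the lemma of Kotlarski (1967) on repeated measurements. Deconvolution from a single matrix needs restrictions on the noise, such as the one-parameter families of Ying (2025).

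**Earlier lower bounds.** For independent observations and fixed $k$, estimating the $k$th spectral moment takes of order $m^{1-2/k}$ observations (Li, Nguyen and Woodruff, 2014; Kong and Valiant, 2017). Those lower bounds use particular hard instances. Part 2 applies to any two tuples in $\mathcal C_K^q$, commuting or not.

## 3. An application

Let $q=2$. To test $H_0:\Sigma_X=\Sigma_Y$, with $K$ and $n$ known, we proceed as follows.

1. Randomise the data as in (2.1).
2. Compute $\hat{\mathcal I}$.
3. Reject $H_0$ if no $\Sigma_0\in\mathcal C_K$ satisfies (2.2) with $\Sigma=(\Sigma_0,\Sigma_0)$.

The last step involves only the eigenvalues of $\Sigma_0$. The difficulty of an alternative is measured by
$$\Delta_0=\inf_{\Sigma_0\in\mathcal C_K}\Delta\big((\Sigma_X,\Sigma_Y),(\Sigma_0,\Sigma_0)\big).$$

**Corollary 3.1.** *This test has level at most $\alpha$ over $\mathcal C_K$ and $\mathcal W_n$. Let $\Sigma_X,\Sigma_Y\in\mathcal C_K$.*

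1. *If $2Lm/\Delta_0<n\le m$, its power is at least $1-\alpha$ for every noise in $\mathcal W_n$.*
2. *If $n<m/(L\Delta_0)$, every test of level $\alpha$ over $\mathcal C_K$ and $\mathcal W_n$ has power at most $2\alpha$ for some noise in $\mathcal W_n$ and some common rotation of $(\Sigma_X,\Sigma_Y)$.*

### 3.1 Analysis

The critical effective sample size is thus $m/\Delta_0$. We evaluate it in two situations.

**Corollary 3.2.** *Let $\Sigma_X,\Sigma_Y\in\mathcal C_K$. Then $\Delta_0\ge(m|\mathcal Q|/2)^{1/2}$. If $\tau(\Sigma_X\Sigma_Y)\ge1$, then $\Delta_0\le C_K\sqrt m$.*

Every alternative with $\tau(\Sigma_X\Sigma_Y)\ge 1$ therefore requires at least of order $\sqrt m$ effective observations. This order suffices when $\mathcal Q$ stays away from zero.

The second situation concerns populations that differ only in their eigenvectors.

**Corollary 3.3.** *Let $m\to\infty$, and let $\Sigma_X,\Sigma_Y\in\mathcal C_K$ have the same eigenvalues. Suppose that their spectral distribution converges to a law with moments $\mu_j$, whose support contains at least three points of $(1/K,K)$. Suppose that $D=\Sigma_Y-\Sigma_X$ satisfies $1\le\|D\|_F^2=o(m)$ and*
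$$\liminf_{m\to\infty}\left|\frac{\|\Sigma_X\Sigma_Y-\Sigma_Y\Sigma_X\|_F^2}{\|D\|_F^2}-2(\mu_3-\mu_2^2)\right|>0. \tag{3.1}$$
*Then*
$$\Delta_0\asymp\|D\|_F^{2/3}+|\operatorname{Tr}D^3|^{1/2}.$$

Condition (3.1) holds for commuting matrices, since $\mu_3>\mu_2^2$ by the Cauchy–Schwarz inequality. For example, let $\Sigma_Y$ be obtained from $\Sigma_X$ by exchanging eigenvalues in disjoint pairs. Then $\operatorname{Tr}D^3=0$, and under the assumptions of the corollary the detection boundary is
$$\|\Sigma_X-\Sigma_Y\|_F^2\asymp(m/n)^3 .$$
This is the cube of the rate for independent observations.

Under $H_0$, the invariants also recover the common spectrum. Let $d_W$ be the Wasserstein-1 distance, and let $\mu_{\Sigma_0}$ be the spectral distribution of $\Sigma_0$.

**Corollary 3.4.** *Let $K>1$ and $\alpha\in(0,1)$. There are constants $c,C>0$ such that the following holds for $1\le n\le cm$, when $\Sigma_X=\Sigma_Y=\Sigma_0\in\mathcal C_K$ and the noise is in $\mathcal W_n$.*

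1. *Some estimator satisfies $d_W(\hat\mu,\mu_{\Sigma_0})\le C\log(m/n)/\log m$ with probability at least $1-\alpha$, for every $\Sigma_0$ and every noise.*
2. *Every estimator satisfies $d_W(\hat\mu,\mu_{\Sigma_0})\ge c\log(m/n)/\log m$ with probability at least $1/3$, for some $\Sigma_0$ and some noise.*

### 3.2 Conclusion

A spike model is not needed to compare well-conditioned covariance matrices under unknown dependence. The invariants determine how many effective observations each difference requires.

The result has limits. It determines sample sizes only up to constants, which we have not made explicit, and it uses one lower bound $n$ for all samples. It also excludes the diverging spikes treated by Mariétan and Morgenthaler.

## Appendix A. Proofs

### A.1 Notations and previous theorems

The constants $c,C>0$ may depend on $q$, $K$ and fixed probability levels. They never depend on dimensions or on words.

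A series $f$ is *bounded* if $|f(w)|\le C^{|w|}$ for all $w$ and $f(a)\ge c$ for all letters. It is *pure* if $f=f^\circ$. For series, $f=g+O(\varepsilon)$ means that $|f(w)-g(w)|\le C^{|w|}\varepsilon$ for all $w$.

We use the following known results.

**(F1)** The series with $f(a)\neq0$ for all letters form a group under $\star$. For a single letter, identify $f$ with $\sum_jf(a^j)z^j$ and let $f^{\langle-1\rangle}$ be its compositional inverse. The group is then commutative, and $f\mapsto f^{\langle-1\rangle}(z)/z$ turns $\star$ into multiplication (Nica and Speicher, 2006, Lectures 17 and 18).

**(F2)** For $\pi\in NC(\ell)$ we have $|\pi|+|\mathrm{Kr}(\pi)|=\ell+1$. If $j'$ is the cyclic successor of $j$ within its block of $\mathrm{Kr}(\pi)$, then $j+1$ and $j'$ lie in the same block of $\pi$ (same reference, Lectures 9 and 18).

**(F3)** Let $U$ have $N$ independent centred Gaussian columns, whose covariance matrices have trace at most 1 and norm at most $s$. With probability at least $1-2\exp(-t)$,
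$$\|U^tU-\mathrm E\,U^tU\|\le C\big(\sqrt{s(N+t)}+s(N+t)\big).$$
This is Bernstein's inequality for $|Uv|^2$, combined with a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4).

**(F4)** Let two laws on $[-1,1]$ have their first $J$ moments at Euclidean distance $\varepsilon$. Then $d_W\le C/J+C3^J\varepsilon$ (Kong and Valiant, 2017, Proposition 1).

We also use the Gaussian Poincaré inequality in $L^2$ and $L^4$.

### A.2 Rough sketch of the proof

Up to small fluctuations, the noise acts on $M_\Sigma$ by convolution with a pure series. This leaves the invariants unchanged. Lemma A.2 bounds the fluctuations, which gives part 1.

For part 2, we build the noise for $\Sigma$ from the spectra of $\Sigma'$, and conversely. The two resulting tuples then have nearly equal mixed traces. Proposition A.3 converts this into closeness in total variation, at the cost of a constant factor in the sample size.

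The proposition concerns $N$ vectors in dimension $d$, with $N$ proportional to $d$. The usual Gaussian approximation of a Gram matrix requires $N^3\ll d$ (Bubeck, Ding, Eldan and Rácz, 2016), so we compare the two score functions directly. The contraction argument is modelled on the uniqueness proofs for Schwinger–Dyson equations of Guionnet and Maurel-Segala (2006).

### A.3 Prerequisite lemmas

Put $\mathcal I[f]=(f^\circ)^{-1}\star f$, so that $\mathcal I_\Sigma=\mathcal I[M_\Sigma]$. For $0<\delta\le1$, put
$$(\sigma f)(w)=\delta^{e(w)-1}f(w).$$
If $f$ is bounded, then so is $\sigma f$, uniformly in $\delta$.

**Lemma A.1.**

1. *The invertible pure series form a commutative subgroup. For such a series $g$ and invertible $f$, we have $\mathcal I[g\star f]=\mathcal I[f]$.*
2. *For pure $g$, we have $\sigma(g\star f)=\sigma g\star\sigma f$. Consequently $\mathcal I[\sigma f]=\sigma\mathcal I[f]$.*
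3. *Convolution, inversion of pure series and the map $\mathcal I[\cdot]$ preserve boundedness. On bounded series, a change $O(\varepsilon)$ in the arguments changes the result by $O(\varepsilon)$.*

*Proof.* If $g$ is pure, the only partitions that contribute to $(g\star f)(w)$ are those whose blocks each carry one letter. For these, (F2) gives $a_{j'}=a_{j+1}$. Hence
$$\sum_{V\in\mathrm{Kr}(\pi)}r(w|_V)=r(w),\qquad \sum_{V\in\mathrm{Kr}(\pi)}\big(e(w|_V)-1\big)=|\pi|-1-\frac{r(w)}2. \tag{A.1}$$
The first identity shows that a product of pure series is pure. It is computed letter by letter, so it is commutative. Since $(g\star f)^\circ=g\star f^\circ$, part 1 follows.

Adding $\sum_{V\in\pi}(|V|-1)=\ell-|\pi|$ to the second identity gives $e(w)-1$. This proves part 2.

A convolution has at most $4^\ell$ terms, each with $\ell+1$ factors of total length $2\ell$. This gives part 3 for products.

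By (F1), the $\star$-inverse of a one-letter series is the compositional inverse of $z^2/f^{\langle-1\rangle}(z)$. If $f$ is bounded, two applications of the analytic inverse function theorem show that this inverse is analytic and bounded on a disc of radius $c$. Cauchy's estimates then bound its coefficients. To compare two inverses, apply the result for products to
$$f^{-1}=f^{-1}\star g\star g^{-1},\qquad g^{-1}=f^{-1}\star f\star g^{-1}.\qquad\square$$

Taking $g$ supported on words of length one shows that rescaling the matrices does not change their invariants.

**Lemma A.2.** *Let $1\le n\le m$, $\delta=n/m$ and $\Sigma\in\mathcal C_K^q$. Let $T_a$ be deterministic positive semidefinite $n\times n$ matrices with $\|T_a\|\le C$. Let $Z_a$ be independent standard Gaussian $m\times n$ matrices, and set*
$$B_a=m^{-1/2}\Sigma_a^{1/2}Z_aT_a^{1/2},\qquad \mathcal M(w)=\frac{\delta^{-r(w)/2}}{n}\operatorname{Tr}\prod_{j=1}^{\ell}B_{a_j}B_{a_j}^t .$$
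*For each fixed $\beta>0$, with probability at least $1-\beta$,*
$$\|B_a^tB_a-T_a\|\le C\sqrt\delta,\qquad\|B_a^tB_b\|\le C\sqrt\delta\quad(a\ne b), \tag{A.2}$$
$$\mathcal M=M_T^\circ\star\sigma M_\Sigma+O(1/n). \tag{A.3}$$

*Proof.* The bounds (A.2) follow from (F3), applied to the matrix with blocks $m^{-1/2}\Sigma_a^{1/2}Z_a$. They imply $|\mathcal M(w)|\le C^\ell$. Since $C^\ell\le(2C)^\ell/n$ when $\ell>n$, it remains to treat $\ell\le n$.

With $F_j=\Sigma_{a_j}^{1/2}\Sigma_{a_{j+1}}^{1/2}$, the trace in $\mathcal M(w)$ is
$$\xi=m^{-\ell}\operatorname{Tr}\prod_j Z_{a_j}T_{a_j}Z_{a_j}^tF_j .$$
Expand $\mathrm E\xi$ by Wick's formula (see Redelmeier, 2011). Each pairing produces $v_1$ traces of powers of the $T_a$ and $v_2$ traces of products of the $F_j$ or their transposes. Each $F_j$ occurs exactly once.

A trace containing $F_j$ alone requires $Z_{a_j}$ to be paired with $Z_{a_{j+1}}$, and hence $a_j=a_{j+1}$. There are thus at most $\ell-r$ such traces, where $r=r(w)$, and so $v_2\le\ell-r/2$. The absolute contribution of the pairing is at most
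$$C^\ell n^{v_1}m^{v_2-\ell}\le C^\ell\,\delta^{r/2}\,n^{v_1+v_2-\ell}.$$

By Euler's formula, $v_1+v_2\le\ell+1$. Equality holds exactly for the pairings that correspond to non-crossing partitions $\pi$ with one letter per block. By (F2), the trace attached to $V\in\mathrm{Kr}(\pi)$ is $\operatorname{Tr}\Sigma_{w|_V}$. Such a pairing therefore contributes
$$n\,\delta^{|\pi|-1}\prod_{V\in\pi}M_T^\circ(w|_V)\prod_{V\in\mathrm{Kr}(\pi)}M_\Sigma(w|_V).$$
By (A.1), these terms sum to $n\delta^{r/2}(M_T^\circ\star\sigma M_\Sigma)(w)$.

For the other pairings, $n^{v_1+v_2-\ell}\le\ell^{v_1+v_2-\ell}$ because $n\ge\ell$. Summed over all pairings, the right side equals $\mathrm E\operatorname{Tr}(ZZ^t/\ell)^\ell$, where $Z$ is a standard Gaussian $\ell\times\ell$ matrix. This is at most $C^\ell$.

The variance of $\xi$ is a sum over the pairings that connect two copies of the trace. These satisfy $v_1+v_2\le2\ell$ and $v_2\le 2\ell-r$. The same comparison gives
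$$\operatorname{Var}\xi\le C^\ell\delta^r\,\mathrm E\big(\operatorname{Tr}(ZZ^t/\ell)^\ell\big)^2\le C^\ell\delta^r .$$
The error in (A.3) thus has $L^2$ norm at most $C^\ell/n$. Markov's inequality and a union bound over the $q^\ell$ words of each length finish the proof, with a larger $C$. $\square$

### A.4 Comparison of Gram matrices

**Proposition A.3.** *Let $(A_a)$ and $(A'_a)$ be $q$-tuples of symmetric $d\times d$ matrices with eigenvalues in $[0,1]$. Suppose that, for all letters $a,b$ and all words $w$,*
$$\tau(A_aA_b)\ge1/K,\qquad\tau(A'_aA'_b)\ge1/K,\qquad|\operatorname{Tr}A_w-\operatorname{Tr}A'_w|\le K^{|w|}.$$
*Assign a letter to each of $N$ columns. Let $U$ have independent columns, with law $\mathbf N(0,A_a/d)$ for the letter $a$, and define $U'$ likewise from $A'$. Then the laws of $U^tU$ and $U'^tU'$ are within total variation distance $C\sqrt{N/d}$.*

*Proof.* We may assume that $N/d$ is smaller than any given constant, so that $d$ is large. Until Step 5, we also assume that all $A_a,A'_a$ are positive definite. The two Gram matrices then have smooth positive densities $p,p'$ on the positive definite cone. Put
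$$\chi=\int\frac{(p-p')^2}{2(p+p')}.$$
The total variation distance is at most $\sqrt\chi$. Steps 1 to 4 prove the implication
$$\chi\le1/4\ \Longrightarrow\ \chi\le CN/d. \tag{A.4}$$

**Step 1: moment bounds.** Let $\Pi_b$ be the coordinate projection onto the columns with letter $b$. For a possibly empty word $u$, put
$$G_u=U^tA_uU,\qquad\bar G_u=\mathrm EG_u=\sum_b\tau(A_{bu})\Pi_b .$$
We omit the subscript when $u$ is empty. Note that $\|\bar G_u\|\le1$ and $\|\bar G_b^{-1}\|\le K$.

A *monomial of degree $k$* is a product of any number of projections $\Pi_b$ and of $k$ *factors*. Each factor is either $G_u$ with $u$ nonempty, or $G_b^{-1}$ with $b$ a letter. Every factor has norm at most
$$\Xi=\max\big(1,\|G\|,\max_b\|G_b^{-1}\|\big).$$

For a unit vector $v$, the vector $\sqrt d\,A_b^{1/2}Uv$ is Gaussian. Its covariance has norm at most 1 and trace at least $d/K$, so at least $d/(2K)$ of its eigenvalues are at least $1/(2K)$. Therefore, for small $t$,
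$$\mathrm P\big(|A_b^{1/2}Uv|\le2t\big)\le(Ct)^{d/(2K)}.$$
A $t^2$-net of the sphere and (F3) give, for all sufficiently small $t$,
$$\mathrm P(\Xi>t^{-2})\le q\,(3/t^2)^N(Ct)^{d/(2K)}+\mathrm P(\|U\|>1/t)\le t^{cd}.$$
Hence $\|\Xi\|_{L^s}\le C$ for $s\le cd$.

If $P$ has degree $k$, the gradient of $\tau(P)$ with respect to $U$ has norm at most $2k\,\Xi^{k+2}/\sqrt N$. By the Poincaré inequality, there is $C_0\ge1$ such that, for $k\le\log_2d+4$,
$$\big\|\,\|P\|\,\big\|_{L^4}\le C_0^k,\qquad\|\tau(P)-\mathrm E\tau(P)\|_{L^4}\le C_0^k/N. \tag{A.5}$$
Here and in Step 4, the functions are smooth outside the set of rank deficient $U$. This set has codimension at least two, so the inequality applies. The same bounds hold in the primed system.

**Step 2: integration by parts.** Let $h$ be smooth with compact support in the cone, and let $\nabla h$ be its symmetric gradient. If column $i$ has letter $b$, then
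$$\mathrm E[U_{ri}\phi]=\frac1d\sum_s(A_b)_{rs}\,\mathrm E\Big[\frac{\partial\phi}{\partial U_{si}}\Big].$$
Apply this to the first $U$ in $h(G)\,U^tA_uUP$. We obtain
$$\mathrm E\Big[h(G)\,\Pi_b\big((G_u-\bar G_u)P-\mathcal D_{b,u}(P)\big)\Big]=\frac2d\,\mathrm E\big[\Pi_b\nabla h(G)\,G_{bu}P\big], \tag{A.6}$$
where $\mathcal D_{b,u}(P)$ has one term for each factor of $P$. For $P=P_1G_vP_2$, this term is
$$\frac Nd\,\tau(P_1G_{vbu})\,P_2+\frac1d\,P_1^t\,G_{\tilde ubv}\,P_2, \tag{A.7}$$
with $\tilde u$ the reversed word. For $P=P_1G_v^{-1}P_2$, it is the same expression with $-P_1G_v^{-1}$ and $G_v^{-1}P_2$ in place of $P_1$ and $P_2$.

Put $\tilde P=G_b^{-1}G_{bu}P$. The right side of (A.6) is the same for $(u,P)$ and for $(\emptyset,\tilde P)$. Since $h$ is arbitrary,
$$\Pi_b\,\mathrm E[(G_u-\bar G_u)P\mid G]=\Pi_b(G-\bar G)\,\mathrm E[\tilde P\mid G]+\Pi_b\,\mathrm E[\mathcal D_{b,u}(P)-\mathcal D_{b,\emptyset}(\tilde P)\mid G]. \tag{A.8}$$
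Next, take $u=\emptyset$ and $P=G_b^{-1}$ in (A.6), and sum over $b$. This identifies the score:
$$\nabla\log p=-\frac d2\sum_b\Pi_b\,\mathrm E\big[(G-\bar G)G_b^{-1}-\mathcal D_{b,\emptyset}(G_b^{-1})\mid G\big]. \tag{A.9}$$
Both identities hold in the primed system with its own means $\bar G'_u$. By hypothesis,
$$\|\bar G_u-\bar G'_u\|\le K^{|u|+1}/d. \tag{A.10}$$

**Step 3: contraction.** Let $\rho\in(0,1)$ be a small constant, to be chosen below, and let $\Omega=\{G:\|G-\bar G\|\le\rho\}$. When $N/d$ is small enough, (F3) and (A.10) show that $\Omega^c$ has probability at most $2\exp(-c\rho^2d)$ in both systems. Let $\lambda$ be the measure with density $\min(p,p')\mathbf 1_\Omega$. If $\chi\le1/4$, its total mass is at least $1/4$.

For an expression $F$, evaluated in each of the two systems, define
$$\mathsf d(F)^2=\frac1N\int\big\|\mathrm E[F\mid G]-\mathrm E'[F\mid G]\big\|_F^2\,d\lambda .$$
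Within $F$, the matrices $\bar G_u$ keep their unprimed values in both systems. This is a seminorm. Left multiplication by a fixed matrix function of $G$ increases it at most by the largest norm of that function on $\Omega$.

Give a monomial of degree $k$ the weight $\omega(P)=(4C_0)^kK^{t}$, where $t$ is the total length of the subscripts of its factors. Let
$$\Theta=\sup\big\{\mathsf d(P)/\omega(P):\ \deg P\le\log_2d+4\big\}.$$
By (A.5), $\mathsf d(P)\le2C_0^k$. Thus $\Theta$ is finite, and monomials of degree greater than $\log_2d$ contribute at most $2/d$. We claim that $\Theta\le C/d$.

Let $Q_1,Q_2$ have degrees $k_1,k_2\le\log_2d+4$. By (A.5) and the lower bound on the mass of $\lambda$,
$$|\mathrm E\tau(Q_1)-\mathrm E'\tau(Q_1)|\le2\,\mathsf d(Q_1)+4C_0^{k_1}/N .$$
Replace $\tau(Q_1)$ by its mean in each system and use Hölder's inequality. This gives
$$\begin{aligned}\mathsf d\big(\tau(Q_1)Q_2\big)&\le C_0^{k_1}\mathsf d(Q_2)+2C_0^{k_2}\mathsf d(Q_1)+6C_0^{k_1+k_2}/N\\&\le 6\,\omega(Q_1)\omega(Q_2)\,\big(4^{-k_1}+4^{-k_2}\big)\big(\Theta+1/N\big).\end{aligned}$$

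Now let $P$ have degree $k\le\log_2d+2$, and consider the term (A.7) of its $j$th factor. In the first summand, $k_1\ge j$, $k_2\ge k-j$ and $\omega(Q_1)\omega(Q_2)\le CK^{|u|}\omega(P)$. The second summand has seminorm at most $2C_0^{k+2}/d$. Summing over $j$,
$$\mathsf d\big(\mathcal D_{b,u}(P)\big)\le CK^{|u|}\omega(P)\Big(\frac Nd\Theta+\frac1d\Big). \tag{A.11}$$

Subtract the two versions of (A.8) and sum over $b$. Use (A.10), (A.11) and $\omega(\tilde P)\le CK^{|u|}\omega(P)$. For $\deg P\le\log_2d$, we obtain
$$\mathsf d\big((G_u-\bar G_u)P\big)\le CK^{|u|}\omega(P)\,\eta,\qquad \eta=\Big(\rho+\frac Nd\Big)\Theta+\frac1d. \tag{A.12}$$
The constant here does not depend on $\rho$.

Let $Q$ have degree between 1 and $\log_2d$. Leading projections can only decrease $\mathsf d(Q)$, so there are two cases.

- If $Q=G_uP$, write $Q=\bar G_uP+(G_u-\bar G_u)P$.
- If $Q=G_b^{-1}P$, write $Q=\bar G_b^{-1}\big(P-(G_b-\bar G_b)Q\big)$.

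In both cases $K\omega(P)\le\omega(Q)/4$, and (A.12) gives $\mathsf d(Q)\le(\Theta/4+C\eta)\,\omega(Q)$. Monomials of degree zero have $\mathsf d=0$. Therefore
$$\Theta\le\Big(\frac14+C\rho+C\frac Nd\Big)\Theta+\frac Cd .$$
Choosing first $\rho$ and then $N/d$ small proves the claim.

**Step 4: from the scores to the laws.** By (A.9), (A.10), (A.11) and the claim,
$$\int\|\nabla\log(p/p')\|_F^2\,d\lambda\le CN.$$
On $\Omega$ we have $\|G\|\le2$. On $\Omega^c$, bound each score under its own law, using (A.9), the moments of $\Xi$ and Hölder's inequality. Together these give
$$\int\|G\|\,\|\nabla\log(p/p')\|_F^2\,\min(p,p')\le CN+Cd^2N\exp(-cd)\le CN. \tag{A.13}$$

Let $g=(p-p')/(p+p')$. Direct calculation gives $\mathrm Eg=\chi$, $\mathrm E'g=-\chi$ and $\mathrm Eg^2+\mathrm E'g^2=2\chi$. It also gives
$$(p+p')\|\nabla g\|_F^2\le\min(p,p')\,\|\nabla\log(p/p')\|_F^2 .$$
The gradient of $g(U^tU)$ with respect to $U$ is $2U\nabla g$. The Poincaré inequality in each system and (A.13) yield
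$$2\chi(1-\chi)=\operatorname{Var}g+\operatorname{Var}'g\le\frac4d\int\|G\|\,\|\nabla g\|_F^2\,(p+p')\le C\frac Nd .$$
This proves (A.4).

**Step 5: continuity.** For general $A,A'$ and $s\in[0,1)$, consider the positive definite matrices $(1-s)\mathrm I+sA_a$ and $(1-s)\mathrm I+sA'_a$. They dominate the original matrices, and their words are convex combinations of subwords. They therefore satisfy the hypotheses with the same $K$.

The corresponding function $\chi(s)$ is continuous and $\chi(0)=0$. By (A.4), it takes no value in $(CN/d,1/4]$. Hence $\chi(s)\le CN/d$ for all $s<1$. Let $s\to1$ and use the lower semicontinuity of total variation under weak convergence. $\square$

### A.5 Proof of Theorem 2.1

**Part 1.** Given $W_a$, the matrices $\hat\Sigma_a^{1/2}Z_a$ and $\Sigma_a^{1/2}W_a^{1/2}Z_a$ have the same law. Put $H=W_a^{1/2}Z_a\tilde Z_a^t$. The matrices $HH^t$ and $H^tH$ are both orthogonally invariant and have the same eigenvalues, so they have the same law. Up to scalar factors, $(S_a)$ is therefore distributed as $(B_aB_a^t)$, where
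$$B_a=m^{-1/2}\Sigma_a^{1/2}\tilde Z_aT_a^{1/2},\qquad T_a=Z_a^tW_aZ_a/\operatorname{Tr}W_a .$$

By (F3) with $s=1/n$, we have $\|T_a\|\le C$ outside an event of arbitrarily small fixed probability. A nonnegative Gaussian quadratic form $\xi$ with mean one satisfies $\mathrm E\exp(-t\xi)\le(1+2t)^{-1/2}$, and hence $\mathrm P(\xi\le\varepsilon)\le\sqrt{3\varepsilon}$. Apply this to $\tau(T_a)$ and, given $T_a$, to $\mathcal M(a)/\tau(T_a)$. Then apply Lemma A.2 conditionally on $T$.

It follows that, with probability at least $1-\alpha$, the series $M_T^\circ$ and $\mathcal M$ are bounded and satisfy (A.3).

The series $\mathcal M$ is the image under $\sigma$ of the moment series of $(B_aB_a^t/\delta)$. By Lemma A.1,
$$\sigma\hat{\mathcal I}=\mathcal I[\mathcal M]=\mathcal I[M_T^\circ\star\sigma M_\Sigma]+O(1/n)=\sigma\mathcal I_\Sigma+O(1/n).$$
This says that $m|\hat{\mathcal I}(w)-\mathcal I_\Sigma(w)|\le C^{|w|}\delta^{-e(w)}$. Since $|w|\le2e(w)$, (2.2) follows.

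**Part 2.** Put $\beta=\alpha/8$. Let $\Lambda$ be a large integer; no constant below depends on it. Take $L\ge\Lambda^2$, and set $n_1=\Lambda n$ and $\delta=n_1/m$. The hypothesis gives $\delta\,\Delta(\Sigma,\Sigma')\le1/\Lambda$. With $\sigma$ defined from this $\delta$, it follows that
$$\sigma\mathcal I_\Sigma=\sigma\mathcal I_{\Sigma'}+O(1/n_1). \tag{A.14}$$

*Exchanging the spectra.* Let $\zeta$ be the pure series with $\zeta(a^j)=1$. Apply Lemma A.2 to $\Sigma'$, with sample size $n_1$ and identity matrices in place of the $T_a$. Now define $T_a$ to be a realisation of $B_a^tB_a$ in the good event. Define $T'_a$ in the same way from $\Sigma$. These deterministic matrices are within $C\sqrt\delta$ of the identity, and
$$M_T^\circ=\zeta\star\sigma M^\circ_{\Sigma'}+O(1/n_1),\qquad M_{T'}^\circ=\zeta\star\sigma M^\circ_{\Sigma}+O(1/n_1).$$

Apply Lemma A.2 again, with new Gaussian matrices, to $(\Sigma,T)$ and to $(\Sigma',T')$. Call the results $(B,\mathcal M)$ and $(B',\mathcal M')$. With probability at least $1-2\beta$, both satisfy (A.2), and
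$$\begin{aligned}\mathcal M&=\zeta\star\sigma M^\circ_{\Sigma'}\star\sigma M^\circ_{\Sigma}\star\sigma\mathcal I_\Sigma+O(1/n_1),\\ \mathcal M'&=\zeta\star\sigma M^\circ_{\Sigma}\star\sigma M^\circ_{\Sigma'}\star\sigma\mathcal I_{\Sigma'}+O(1/n_1).\end{aligned}$$
Pure series commute, so (A.14) gives $\mathcal M=\mathcal M'+O(1/n_1)$. Fix $B,B'$ in this event.

*Rescaling the cross terms.* Let $d=qn_1$. Let $H$ be the $d\times d$ matrix with diagonal blocks $B_a^tB_a$ and off-diagonal blocks $\kappa\,\delta^{-1/2}B_a^tB_b$. For large $\Lambda$, the diagonal blocks are within $1/10$ of the identity. By (A.2), a small constant $\kappa\in(0,1]$ makes $H$ positive definite.

Let $E_a$ be the projection onto block $a$, and put $A_a=\frac12H^{1/2}E_aH^{1/2}$. Define $A'_a$ from $B'$ with the same $\kappa$. Then $0\le A_a\le\mathrm I$ and
$$\operatorname{Tr}A_w=2^{-|w|}\kappa^{r(w)}\,n_1\mathcal M(w).$$
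Hence $|\operatorname{Tr}A_w-\operatorname{Tr}A'_w|\le C^{|w|}$. Moreover $\mathcal M(aa)\ge0.81$. For $a\neq b$ and large $\Lambda$,
$$\mathcal M(ab)\ge\tau(T_a)\tau(T_b)\tau(\Sigma_a\Sigma_b)-C/n_1\ge1/(2K).$$
Thus $\tau(A_aA_b)\ge c$, and the same holds for $A'$. The hypotheses of Proposition A.3 are satisfied, with a constant that does not depend on $\Lambda$.

*Subsampling.* Let $\Gamma_a$ be independent standard Gaussian $n_1\times2n$ matrices. Take $\mathbf X_a=B_a\Gamma_a/\sqrt{n_1}$ as the data, and define $\mathbf X'_a$ likewise. The matrix
$$U=(2d)^{-1/2}H^{1/2}\operatorname{diag}(\Gamma_1,\dots,\Gamma_q)$$
is as in Proposition A.3, with $N/d=2/\Lambda$. The Gram matrix of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_q)$ is obtained from $U^tU$ by rescaling its blocks, with the same factors in both systems.

After averaging over $B$ and $B'$, the Gram matrices of $\mathbf X$ and $\mathbf X'$ are therefore within total variation distance $2\beta+C/\sqrt\Lambda$. The conditional law of $O\mathbf X$ given $\mathbf X$ depends only on $\mathbf X^t\mathbf X$. The same bound thus holds for $O\mathbf X$ and $O\mathbf X'$.

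Finally, $\mathbf X_a\mathbf X_a^t=\Sigma_a^{1/2}W_a\Sigma_a^{1/2}$, where
$$W_a=\frac1{mn_1}Z_aT_a^{1/2}\Gamma_a\Gamma_a^tT_a^{1/2}Z_a^t .$$
These matrices are independent and orthogonally invariant. By (F3), for large $\Lambda$ and with probability at least $1-\beta$, the $2n$ nonzero eigenvalues of each of them lie in $[2/3,4/3]$. In that case $\operatorname{Tr}W_a\ge n\|W_a\|$.

Conditioning on this event preserves independence and invariance, and changes the law by at most $\beta$. We do the same for $W'$. The final distance is at most $4\beta+C/\sqrt\Lambda$, which is at most $\alpha$ for large $\Lambda$. $\square$

### A.6 Proofs of the corollaries

**Corollary 3.1.** The level follows from (2.2). If (2.2) holds for the true pair and the test accepts, the triangle inequality gives $\Delta_0\le2Lm/n$. This proves part 1.

For part 2, choose $\Sigma_0$ whose separation from the alternative is at most $m/(Ln)$. Every rotation of $(\Sigma_0,\Sigma_0)$ satisfies $H_0$. By part 2 of Theorem 2.1, the power averaged over $O$ is at most $2\alpha$. $\square$

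**Corollary 3.2.** The quantity $\mathcal Q$ vanishes under $H_0$ and is a difference of two invariants of cost 2. Hence $m|\mathcal Q|\le2\Delta_0^2$.

Suppose that $I_0\ge1$. By the Cauchy–Schwarz inequality, $I_0\le\tau(\Sigma_a^2)$ for some $a$. A convex combination $\Sigma_0$ of $\mathrm I$ and $\Sigma_a$ then has $\tau(\Sigma_0^2)=I_0$. It matches all invariants of cost 1. By Lemma A.1, every other word contributes at most $(mC^{|w|})^{1/e(w)}\le C^2\sqrt m$. $\square$

**Corollary 3.3.** Here the constants may also depend on the limit law and on (3.1). Write $A=\Sigma_X$, $B=\Sigma_Y$ and $\varepsilon=\tau(D^2)$, so that $1/m\le\varepsilon=o(1)$.

Expand a word of length $\ell$ in $A$ and $B=A+D$. The terms containing at least two copies of $D$ have total normalised trace at most $C^\ell\varepsilon$ in absolute value. Each term containing one copy has normalised trace $\tau(A^{\ell-1}D)$. The same expansion of the identity $\tau(B^\ell)=\tau(A^\ell)$ shows that $|\tau(A^{\ell-1}D)|\le C^\ell\varepsilon$. Hence
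$$M_{A,B}=M_{A,A}+O(\varepsilon). \tag{A.15}$$

*Lower bound.* Since the spectra agree, $\mathcal Q=\tau(D^3)/3$ and $x=y=\varepsilon/2$. By (A.15), both $I_1$ and $I_2$ tend to $\mu_3-\mu_2^2$. Equations (2.3) and (3.1) then give $m|\mathcal R|\ge c\|D\|_F^2$.

On the other hand, $\mathcal R$ is a polynomial in bounded invariants of cost at most 3, and it vanishes under $H_0$. So $m|\mathcal R|\le C\Delta_0^3$. Together with Corollary 3.2, this gives the lower bound.

*Upper bound.* The vector $(\mu_1,\dots,\mu_4)$ is interior to the set of moment vectors of laws on $[1/K,K]$. Otherwise some nonzero polynomial of degree at most 4 would be nonnegative on this interval and vanish on the support. It would then have three double roots, which is impossible.

By (A.15), the vector
$$\big(1,\ I_0,\ I_1+I_0^2,\ I_3+2I_0^3\big)$$
is within $C\varepsilon$ of the first four moments of $\mu_A$. For large $m$, it is therefore the moment vector of a law $\gamma=(1-t)\mu_A+t\gamma'$ on $[1/K,K]$, with $t\le C\varepsilon$.

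Let the eigenvalues of $\Sigma_0$ be the averages of the quantile function of $\gamma$ over $m$ equal intervals. Then $\Sigma_0\in\mathcal C_K$ and $d_W(\mu_{\Sigma_0},\gamma)\le K/m$. The pair $(\Sigma_0,\Sigma_0)$ matches $I_0$, $I_1$ and $I_3$ to within $C/m$. It matches $I_2$ to within $C/m+|\mathcal Q|$.

Furthermore, $M_{\Sigma_0,\Sigma_0}=M_{A,B}+O(\varepsilon)$, and by Lemma A.1 the same holds for the invariants. Each word of cost at least 3 thus contributes at most $C(m\varepsilon)^{1/3}=C\|D\|_F^{2/3}$. $\square$

**Corollary 3.4.** *Upper bound.* Put $m_j=\tau(\Sigma_0^j)$ and
$$\psi(z)=\sum_{j\ge1}m_jz^j,\qquad\iota(z)=\sum_{s\ge1}\mathcal I_{\Sigma_0,\Sigma_0}(X^sY)\,z^s.$$
Apply Definition 2.1 to the word $X^jY$. The invariants vanish on $X^i$ for $i\ge2$, so every block of $\mathrm{Kr}(\pi)$ that avoids $Y$ is a singleton. Thus $\pi$ cuts $X^j$ into $s$ intervals, and the remaining block of $\mathrm{Kr}(\pi)$ carries $X^sY$. Summing over $j$ gives $\psi=z(1+\iota(\psi))$. By Lagrange inversion,
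$$m_j=\frac1j\,[z^{j-1}]\big(1+\iota(z)\big)^j. \tag{A.16}$$

Let $\hat\mu$ be the spectral distribution of any matrix $\hat\Sigma_0\in\mathcal C_K$ such that $(\hat\Sigma_0,\hat\Sigma_0)$ satisfies (2.2). With probability at least $1-\alpha$, such a pair exists and has separation at most $2Lm/n$ from the true pair.

Since $e(X^sY)=s$, (A.16) shows that the $j$th moments differ by at most $(Cm/n)^j/m$. By (F4),
$$d_W(\hat\mu,\mu_{\Sigma_0})\le C/J+(Cm/n)^J/m.$$
Take $J=\lfloor\log m/(2\log(Cm/n))\rfloor$. If $J=0$, the claimed bound is trivial.

*Lower bound.* We use Chebyshev points, as do Kong and Valiant (2017). Let $J=\lceil4\log m/\log(m/n)\rceil$, so that $4\le J\le m$. For $1\le i\le J$, put
$$x_i=\cos\frac{2i\pi}J,\qquad x_i'=\cos\frac{(2i+1)\pi}J .$$
The two sets have equal power sums of every order less than $J$. Both have mean 0 and mean square $1/2$. The function $(1-x^2)\cos(J\arccos x)/J$ is 2-Lipschitz, and its averages over the two sets are $\pm1/(2J)$.

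Let $\Sigma_0$ have the eigenvalues $1+(1-1/K)x_i$, each repeated $\lfloor m/J\rfloor$ times and completed by ones. Define $\Sigma_0'$ in the same way from the $x_i'$. Both matrices are in $\mathcal C_K$, and their spectral distributions are at distance at least $c/J$.

The invariants of $(\Sigma_0,\Sigma_0)$ and $(\Sigma'_0,\Sigma'_0)$ agree on all words shorter than $J$. Their separation is therefore at most $Cm^{2/J}\le C\sqrt{m/n}$. When $m/n$ is large enough, part 2 of Theorem 2.1 applies with $\alpha=1/3$. Under one of the two laws, any estimator then errs by at least half the distance with probability at least $1/3$. $\square$
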